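# Probability of monotone level spacings in random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how likely it is that all ratios of consecutive level spacings of an $N\times N$ random matrix lie on the same side of $1$, so that the spacings form a monotone sequence. For every fixed $\beta>0$ we determine this probability up to a factor $e^{o(N)}$, in the $\beta$-Hermite ensemble and in the $\beta$-Laguerre ensemble with exponential weight. In the Hermite case its logarithm is $-\beta aN^2-(1+m)N\ln N+BN+o(N)$, with $a\simeq0.002218$ and $m\simeq0.8016$. The number $m$ is the fraction of levels that the conditioning makes asymptotically equidistant. For square complex Wishart matrices, the spacings increase with probability $(4\pi/N)^Ne^{o(N)}$. We also find the limiting density and the empirical ratio distribution of the conditioned spectra, and a sharp transition in the large deviations of the smallest Laguerre ratio.

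## I. INTRODUCTION

Level spacings are the standard means of comparing the spectrum of a complex quantum system with random matrix theory. For ordered levels $\lambda_1<\dots<\lambda_N$, Oganesyan and Huse [1] proposed to avoid unfolding by using the ratios

$$r_k=\frac{s_{k+1}}{s_k},\qquad s_k=\lambda_{k+1}-\lambda_k.\tag{1}$$

A surmise for a single ratio was given in [2]. Atas, Bogomolny, Giraud, Vivo and Vivo [3] then obtained the joint density of all $N-2$ ratios. Later work includes higher-order ratios [4], the smaller and larger of two adjacent spacings [5], and finite-size corrections [6]. Each of these later statistics involves a bounded number of neighboring levels. It was pointed out in [3] that the joint density also contains the law of the extreme ratios, but that law was not evaluated.

The value $1$ is a special threshold for the extreme ratios. The event $r_{\min}>1$ says that the spacings increase, so that the spectrum is a convex sequence, and $r_{\max}<1$ says that it is concave. How likely is this, and what does such a spectrum look like? We know of no earlier treatment of these questions.

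We write the density of the ordered eigenvalues of a $\beta$-ensemble on an interval $J$ as

$$\frac{e^{-\beta H}}{Z_N},\qquad H=N\sum_iV(\lambda_i)-\sum_{i<j}\ln(\lambda_j-\lambda_i).\tag{2}$$

The $\beta$-Hermite ensemble has $J=\mathbb R$ and $V(x)=x^2/2$. By the $\beta$-Laguerre ensemble we always mean $J=[0,\infty)$ and $V(x)=x$. Up to a dilation, this is the case $\alpha=1$ worked out in [3], and for $\beta=2$ it describes square complex Wishart matrices.

Constraints that confine the eigenvalues to an interval are well understood, both at order $N^2$ [7,8] and beyond [9]. Monotonicity is different because it restricts every microscopic spacing as well as the density. We will see that it forces the spectrum to be locally a lattice, a state of infinite cost in the microscopic large deviation principle of [10]. A closer relative is the probability that independent points are in convex position, whose asymptotics were found by Bárány [11].

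Fix $\beta>0$ and put

$$A_\beta=\Gamma(1+\beta/2)\,(2e/\beta)^{\beta/2}.\tag{3}$$

Our results are the following.

1. Let $T=2.548\ldots$ be the unique positive root of
$$3\cosh T\,(\sinh^2T-T^2)=T\sinh^3T,\tag{4}$$
and let $\tau=2T/\sinh 2T$. In the $\beta$-Hermite ensemble,
$$\ln\mathbb P[r_{\max}<1]=\ln\mathbb P[r_{\min}>1]=-\beta aN^2-(1+m)N\ln N+B^{\rm H}N+o(N),\tag{5}$$
where
$$a=\frac{1-\tau-\ln\tau}{4}-\frac{(1-\tau)(3+\tau)\,T\coth T}{8},\qquad m=(1-\tau)\tanh\frac T2.\tag{6}$$
The constant $B^{\rm H}$ is given by explicit integrals in Section IV A. Under the conditioning, the semicircle is replaced by the density (33), whose flat part carries mass $m$.

2. In the $\beta$-Laguerre ensemble,
$$\lim_{N\to\infty}N\,\mathbb P[r_{\min}>1]^{1/N}=\frac{4\pi}{e}A_\beta,\tag{7}$$
$$\ln\mathbb P[r_{\max}<1]=-\frac\beta2(1-\ln2)N^2-2N\ln N+B^{\rm L}N+o(N),\tag{8}$$
with $B^{\rm L}$ given in Section IV B. Moreover, $\mathbb P[r_{\min}>e^{\kappa/(N-1)}]$ equals $N^{-N}e^{O(N)}$ for $0\le\kappa\le4\pi/3^{3/2}$, and is at most $e^{-cN^2}$ for each larger $\kappa$.

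3. In each of these monotone spectra, $|r_k-1|$ is typically of order $N^{-2}$ where the limiting density is flat, and of order $N^{-1}$ elsewhere. After rescaling, these deviations have the empirical statistics of independent exponential variables.

The proofs rest on an exact splitting of the energy, in the spirit of Sandier and Serfaty [12]. We carry it out in quantile coordinates, with the remainder $x-1-\ln x$ familiar from transport proofs of free functional inequalities [13]. Comparing a random convex chain with a product measure on its increments is an idea that goes back to Sinai [14].

Section II treats two elementary cases. Section III proves a general formula for convex potentials whose constrained equilibrium is regular. Section IV finds that equilibrium in the Hermite and Laguerre cases. Section V moves the threshold away from $1$, and Section VI concludes.

## II. POISSON SPECTRA AND SMALL MATRIX SIZE

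Put $n=N-1$ and $s_0=0$, and introduce

$$d_k=s_k-s_{k-1},\qquad 1\le k\le n.\tag{9}$$

This change of variables has unit Jacobian, and it turns the event $\mathcal C=\{r_{\min}>1\}$ into the orthant $d_k>0$.

For Poisson spacings the weight is $\exp(-\sum s_k)=\exp(-\sum(N-k)d_k)$. Hence $\mathbb P[\mathcal C]=1/(N-1)!$, and on $\mathcal C$ the $d_k$ are independent exponential variables.

For $N=3$, the Hermite probability is $1/2$ by symmetry. In the Laguerre ensemble with $\beta=1$, the ratio has density $32(r+r^2)/(2+r)^5$ [3], which gives $\mathbb P[\mathcal C]=64/81$. The preference for increasing spacings expressed by (7) and (8) is thus already visible.

For larger $N$ the Vandermonde factor couples all the $d_k$. We now show that the product structure of the Poisson case can be recovered to exponential accuracy.

## III. MONOTONE SPACINGS FOR A CONVEX POTENTIAL

### A. General result

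Constants $c,C>0$ do not depend on $N$, and $f\asymp g$ means $cg\le f\le Cg$. Let $V$ be convex and $C^2$ on $J$.

We describe a macroscopic spectrum by a continuous, strictly increasing profile $Q:[0,1]\to J$, with $\lambda_i\approx Q(i/N)$. The level density at $Q(u)$ is $1/Q'(u)$. Writing $\Delta Q=Q(u)-Q(v)$, set

$$\mathcal E=\int_0^1V(Q)-\iint_{v<u}\ln\Delta Q,\qquad \mathcal S=\int_0^1\ln Q',\qquad p_0=\int_0^1V'(Q).\tag{10}$$

We allow three situations:

- (a) $J=\mathbb R$, $\inf V''>0$ and $p_0=0$;
- (b) $J=[0,\infty)$, $Q(0)=0$ and $p_0>0$;
- (c) $J=(-\infty,0]$, $Q(1)=0$ and $p_0<0$.

For $0<t<1$ define

$$p(t)=\int_t^1V'(Q)-\iint_{v<t<u}\frac{du\,dv}{\Delta Q}-p_0\mathbf 1_{\text{case (c)}},\qquad \Lambda(t)=\int_t^1p.\tag{11}$$

The function $\Lambda$ plays the role of a Lagrange multiplier for the constraint $Q''\ge0$. We call $Q$ *admissible* if there is an $m\in[0,1]$ such that the following hold.

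- (P1) $Q$ is $C^1$ on $(0,1)$ and affine on $(0,m)$. On $(m,1)$ it is $C^2$, with $Q''>0$ and $\ln Q''$ integrable. Also $Q'(u)\asymp u^\mu(1-u)^{-\nu}$ for some $0\le\mu\le1$ and $0\le\nu<1/2$.
- (P2) $p$ extends to an absolutely continuous function on $[0,1]$. The function $\Lambda$ vanishes at $0$ and on $[m,1]$, and $\Lambda(t)\ge c\,t^3(m-t)^3$ on $[0,m]$.
- (P3) In cases (a) and (b), $m<1$. In case (c), $m=1$ and $p(1)>0$.

For such a profile put $w=-\frac12Q'(0^+)[p(0)+p(1)]$.

**Theorem.** *Suppose that $V$ has an admissible profile $Q$. Then*

$$\begin{aligned}\ln\int_{\mathcal C}e^{-\beta H}d\lambda={}&-\beta N^2\mathcal E+\frac{\beta N}{2}\big[\ln(2\pi N)-\mathcal S-2w\big]-(2+m)N\ln N\\&+N\left[\int_m^1\ln(eQ'')-\int_0^m\ln(\beta\Lambda)\right]+o(N).\end{aligned}\tag{12}$$

*Conditioned on $\mathcal C$, the following limits hold in probability.*

*(i) $\lambda_{\lceil Nt\rceil}\to Q(t)$ and $Ns_{\lceil Nt\rceil}\to Q'(t)$, uniformly on compact subsets of $(0,1)$.*

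*(ii) With all functions evaluated at $k/N$, let*

$$\xi_k=\begin{cases}\beta N^2\Lambda Q'\,(r_k-1),&k/N\le m,\\ N(Q'/Q'')\,(r_k-1),&k/N>m.\end{cases}\tag{13}$$

*Fix $l$, and let $k/N$ range over a fixed interval of positive length. The empirical law of $(\xi_k,\dots,\xi_{k+l-1})$ tends to the law of $l$ independent exponential variables of mean $1$.*

The rest of this section is the proof.

### B. Splitting of the energy

Let $\lambda(u)=\lambda_i$ on the cell $I_i=((i-1)/N,i/N]$, and write $\Delta\lambda=\lambda(u)-\lambda(v)$. Let $\Omega$ be the set of pairs $v<u$ in different cells, and $\Omega'$ the set of pairs $v<u$ in the same cell. Put $\lambda_*=\lambda_1$ in cases (a) and (b), and $\lambda_*=\lambda_N$ in case (c). With $\phi(x)=x-1-\ln x$, define

$$G=N^2\iint_\Omega\phi\left(\frac{\Delta\lambda}{\Delta Q}\right),\tag{14}$$

$$W=N^2p_0\lambda_*+N^2\int_0^1\big[V(\lambda)-V(Q)-V'(Q)(\lambda-Q)\big].\tag{15}$$

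Both quantities are nonnegative, and $G$ depends only on the spacings. At fixed spacings we have $\int e^{-\beta W/4}d\lambda_*\le C$. This follows from the first term of (15) in cases (b) and (c), and from $W\ge cN^2\int(\lambda-Q)^2$ in case (a).

Expanding $\lambda(u)$ as a sum of its jumps gives

$$\int_0^1V'(Q)\lambda-\iint_\Omega\frac{\Delta\lambda}{\Delta Q}=p_0\lambda_*+\sum_{k=1}^np(k/N)s_k.\tag{16}$$

The same calculation with $Q$ in place of $\lambda$, over all pairs $v<u$, gives

$$\int_0^1V'(Q)Q-\frac12=\int_0^1pQ'=Q'(0^+)\Lambda(0)=0.\tag{17}$$

In (2) we substitute $-\ln\Delta\lambda=-\ln\Delta Q+\phi(\Delta\lambda/\Delta Q)-\Delta\lambda/\Delta Q+1$. Since $|\Omega|=\frac12-\frac1{2N}$, Eqs. (16) and (17) yield the exact identity

$$H=E_N+X+W,\qquad X=G+N^2\sum_kp(k/N)s_k,\tag{18}$$

where

$$E_N=N^2\mathcal E+N^2\iint_{\Omega'}\ln\Delta Q-\frac N2=N^2\mathcal E-\frac N2\ln N+\frac N2\mathcal S-\frac54N+o(N).\tag{19}$$

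The last step uses $Q'(v)\le\Delta Q/(u-v)\le Q'(u)$, the integrability of $\ln Q'$, and $\iint_{0<y<x<1}\ln(x-y)=-3/4$.

*The linear term.* Let $t_k=(k-1)/n$ and $e_k=p(k/N)-n\int_{t_k}^{t_{k+1}}p$. Summation by parts gives

$$\sum_kp(k/N)s_k=L+\sum_ke_ks_k,\qquad L=n\sum_k\Lambda(t_k)d_k,\tag{20}$$

and $L\ge0$ on $\mathcal C$.

The point $k/N$ lies in $[t_k,t_{k+1}]$, at signed distance $(\frac12-k/N)/n$ from the midpoint. In particular $|e_k|\le\int_{t_k}^{t_{k+1}}|p'|$. The step function equal to $ne_k$ on $[t_k,t_{k+1}]$ tends in $L^1$ to $(\frac12-t)p'(t)$. For smooth $p$ this is Taylor's formula, and the bound on $|e_k|$ extends it by density. Finally, integration by parts gives $\int_0^1(\frac12-t)p'Q'=w$.

*The remainder $G$.* We need three facts about configurations in $\mathcal C$.

First, $\phi(x)\ge x/2-1$. The pair of cells $(i,j)$ therefore contributes at least $(\lambda_j-\lambda_i)/[2(Q(1)-Q(0))]-1$ to $G$. Keeping the pairs $(1,j)$ and $(j,N)$, and using $\lambda_N-\lambda_1=n\sum_k(1-t_k)d_k$, we find a constant $c_1>0$ with

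$$G\ge c_1N^2\sum_k(1-t_k)d_k-2N.\tag{21}$$

Second, fix $\zeta\in(0,1)$ and let $K=\lfloor(1-\zeta)N\rfloor$. There are at least $c\zeta^2N^2$ pairs with $i\ge K$ and $j-i\ge\zeta N/2$. Each has $\lambda_j-\lambda_i\ge\zeta Ns_K/2$, so

$$Ns_K\le C_\zeta(1+G/N^2).\tag{22}$$

Third, consider a sequence of configurations with $G=o(N^2)$. Then $\Delta\lambda/\Delta Q\to1$ in measure. Since $\lambda$ is monotone and $Q$ is continuous, $\Delta\lambda\to\Delta Q$ locally uniformly on $(0,1)^2$. Convexity gives

$$\frac{\lambda_k-\lambda_{k-j}}{j}\le s_k\le\frac{\lambda_{k+j}-\lambda_k}{j}.$$

Taking $j=\lfloor\zeta N\rfloor$ and then $\zeta\to0$, we obtain

$$Ns_k\to Q'(t)\quad\text{whenever }k/N\to t\in(0,1).\tag{23}$$

To use this, write

$$\frac GN=\sum_{l\ge1}\int_{[0,1]^3}\mathbf 1_{\{i+l\le N\}}\,\phi\left(\frac{\lambda_{i+l}-\lambda_i}{Q(u)-Q(v)}\right)dt\,dx\,dy,\tag{24}$$

where $i=\lceil Nt\rceil$, $u=(i+l-1+x)/N$ and $v=(i-1+y)/N$. By (23), the argument of $\phi$ tends to $l/(l+x-y)$. Fatou's lemma gives $\liminf G/N\ge c_0$, where

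$$c_0=\sum_{l\ge1}\iint_{[0,1]^2}\phi\left(\frac l{l+x-y}\right)dx\,dy=\frac54-\frac12\ln2\pi.$$

To evaluate the series, note that $\iint f''(l+x-y)\,dx\,dy=f(l+1)-2f(l)+f(l-1)$. The $j$th partial sum telescopes to

$$j(j+1)\ln(1+1/j)+\tfrac12(j+1)^2\ln(j+1)-\tfrac12j^2\ln j-\tfrac52j-\ln j!,$$

and Stirling's formula gives the stated value.

By (18) and (19), formula (12) is equivalent to $\int_{\mathcal C}e^{-\beta(X+W)}=\mathcal I_Ne^{o(N)}$, where

$$\ln\mathcal I_N=-\beta N(c_0+w)-(2+m)N\ln N+N\left[\int_m^1\ln(eQ'')-\int_0^m\ln(\beta\Lambda)\right].$$

### C. Upper bound

Fix $\varepsilon\in(0,\frac12]$ and a continuous function $\vartheta\ge0$ with compact support in $(m,1)$. We claim that for large $N$, everywhere on $\mathcal C$,

$$X\ge(1-\varepsilon)N^2L+\varepsilon G+N^2\sum_k\vartheta(t_k)d_k+N\left[c_0+w-\int\vartheta Q''-C_0\varepsilon\right],\tag{25}$$

with $C_0$ independent of $\varepsilon$ and $\vartheta$.

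We first deal with the largest spacings. If $m<1$, choose $\zeta$ so small that $e_k=\vartheta(t_k)=0$ for $k>K$. If $m=1$, choose it so that $\int_{1-2\zeta}^1|p'|\le\varepsilon\min(1,p(1)/2)$. In that case $n\Lambda(t_k)\ge p(1)/2$ for $K<k\le n$, and therefore

$$s_n\le s_K+\frac{2L}{p(1)},\qquad \sum_{k>K}|e_k|s_k\le\varepsilon(s_K+L).\tag{26}$$

By (20), it remains to bound from below, along an arbitrary sequence of configurations,

$$Y=(1-\varepsilon)\frac GN+N\sum_{k\le K}e_ks_k-N\sum_{k\le K}\vartheta(t_k)d_k-\varepsilon Ns_K\mathbf 1_{\{m=1\}}.$$

The last three terms are $O(Ns_K)$. If $G/N\to\infty$, then $Y\to\infty$ by (22).

If instead $G=O(N)$, then $Ns_K$ is bounded and (23) holds. The second term of $Y$ tends to $\int_0^{1-\zeta}(\frac12-t)p'Q'=w+O(\varepsilon)$. The measures with mass $Nd_k$ at $t_k$ tend vaguely on $(0,1)$ to $Q''dt$, because their distribution functions converge. When $m=1$, the last term tends to $-\varepsilon Q'(0^+)$. Thus

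$$\liminf Y\ge c_0+w-\int\vartheta Q''-O(\varepsilon).$$

Every sequence has a subsequence of one of these two types, so (25) follows.

Now take $\vartheta=\chi/(\beta Q'')$, where $0\le\chi\le1$ is a continuous cutoff with compact support in $(m,1)$. Apply (21) to the term $\varepsilon G$. This gives

$$\beta X\ge\sum_k\theta_kd_k+\beta N(c_0+w)-(1-m)N-C\varepsilon N,$$

where

$$\theta_k=\beta N^2\big[(1-\varepsilon)n\Lambda(t_k)+\vartheta(t_k)+c_1\varepsilon(1-t_k)\big].\tag{27}$$

The lower bound in (P2) makes the Riemann sums of $\ln\Lambda$ on $(0,m)$ converge, once the first and last indices are removed. For those two indices we simply use $\theta_k\ge c\varepsilon N$. On $(m,1)$, monotone convergence gives

$$\int_m^1\ln\big[\chi/Q''+\beta c_1\varepsilon(1-t)\big]\ge-\int_m^1\ln Q''-\varepsilon$$

as soon as $\chi=1$ on a large enough compact set. Hence, for large $N$,

$$\sum_k\ln\theta_k\ge(2+m)N\ln N+N\left[\int_0^m\ln(\beta\Lambda)-\int_m^1\ln Q''-C\varepsilon\right].$$

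We conclude that on $\mathcal C$,

$$e^{-\beta X}\le\mathcal I_N\,e^{C\varepsilon N}\prod_{k=1}^n\theta_ke^{-\theta_kd_k},\tag{28}$$

with $C$ independent of $\varepsilon$ and $\chi$. Multiplying by $e^{-\beta W}$, integrating over $\lambda_*$ and the $d_k$, and letting $\varepsilon\to0$ proves the upper bound in (12).

### D. Lower bound

Fix $\eta>0$ and an integer $\ell\ge1$. Constants in this subsection may depend on both. The reference spacings $q_k=Q(t_{k+1})-Q(t_k)$ are nondecreasing, and (P1) gives

$$q_k\asymp N^{-1}(k/N)^\mu(1-k/N)^{-\nu}.$$

Let $k_0$ be the first index with $t_{k_0}\ge m$, or $k_0=n$ if $m=1$. Cut the indices above $k_0$ into consecutive blocks of length $\ell$, the last possibly shorter. We restrict the integral to spacings

$$s_k=\sigma_k+\sum_{j\le\min(k,k_0)}\omega_j$$

that satisfy three conditions:

- $\omega_j>0$ and $\beta N^2n\sum_{j\le k_0}(\Lambda(t_j)+\eta)\,\omega_j\le k_0$;
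- $\sigma_k=q_k$ for $k\le k_0$;
- $q_i<\sigma_{i+1}<\dots<\sigma_j<q_j$ on each block $\{i+1,\dots,j\}$.

All such spacings belong to $\mathcal C$, and the parametrization has unit Jacobian.

*Volume.* The $\omega_j$ fill a simplex of volume

$$\frac{k_0^{k_0}}{k_0!}\prod_{j\le k_0}\big[\beta N^2n(\Lambda(t_j)+\eta)\big]^{-1}.$$

A full block has volume $(q_j-q_i)^\ell/\ell!$. By the inequality of arithmetic and geometric means, this is at least $(\ell^\ell/\ell!)\prod_k(q_k-q_{k-1})$.

The number $n^2(q_k-q_{k-1})$ is the average of $Q''$ against the triangular kernel on $[t_{k-1},t_{k+1}]$. By Jensen's inequality, the logarithm of the total volume is therefore at least

$$-(2+m)N\ln N+N\left[m-\int_0^m\ln\big(\beta(\Lambda+\eta)\big)+\int_m^1\ln Q''+\frac{1-m}{\ell}\ln\frac{\ell^\ell}{\ell!}\right]-o(N).$$

*The linear term.* Every sequence of these configurations satisfies (23), and $Ns_k$ is bounded wherever $e_k\ne0$. Thus $N\sum_ke_ks_k\to w$.

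The $\omega_j$ contribute at most $k_0$ to $\beta N^2L$. The $\sigma_k$ contribute only through an index with $0<t_k<m<t_{k+1}$. There is at most one such index, and for it $\Lambda(t_k)=O(1/N)$ and $q_k-q_{k-1}=o(1/N)$. Hence $\beta N^2L\le mN+o(N)$.

*The remainder $G$.* We have $N\sum_j\omega_j\le Ck_0N^{-2}\le Cq_1$. Indeed, $q_1\asymp1/N$ if $m>0$, while $k_0=1$ and $q_1\ge cN^{-2}$ if $m=0$. Neighboring $q_k$ are comparable, and the errors $|\sigma_k-q_k|$ telescope over the blocks. It follows that

$$s_k\ge cq_k,\qquad \sum_{k<j}|s_k-q_k|\le Cq_{j-1}.$$

Let $v\in I_i$ and $u\in I_j$, with $l=j-i\ge1$. Since $t_i$ lies in the closure of $I_i$, these bounds give $\Delta\lambda\ge c\,\Delta Q$ and $|\Delta\lambda-\Delta Q|\le Cq_{j-1}$. By (P1),

$$\Delta Q\ge c\,(u-v)\,u^\mu(1-v)^{-\nu}\ge c\,N(u-v)\,l^{-\nu}q_{j-1}.$$

The integrand in (24) is therefore at most $C/(1+x-y)$ for $l=1$, and at most $Cl^{2\nu-2}$ for $l\ge2$. As $\nu<1/2$, dominated convergence gives $G/N\to c_0$. This holds along every sequence, hence uniformly on our set.

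*The position.* Restrict $\lambda_*\in J$ to lie within $N^{-2}$ of $Q(0)$, or of $Q(1)$ in case (c). Then $|\lambda-Q|\le Cq_{\min(j,n)}$ on $I_j$. Since $Q'\in L^2$, we get $W\le C+CN\sum_kq_k^2=O(1)$.

On our set, then, $\beta(X+W)\le\beta N(c_0+w)+mN+o(N)$. We multiply by the volume and let $\eta\to0$ and $\ell\to\infty$. This gives the lower bound $\mathcal I_Ne^{-o(N)}$ and proves (12).

### E. The conditioned spectrum

Let $M=N^2L+G+W$. Taking $\varepsilon=\frac12$ and $\vartheta=0$ in (25) gives $X+W\ge M/2-CN$. Equation (21) and the product integration of Section III C give $\int_{\mathcal C}e^{-\beta M/4}\le\mathcal I_Ne^{CN}$. Together with the lower bound, these imply

$$\mathbb P[M>y\mid\mathcal C]\le e^{CN-\beta y/4}.\tag{29}$$

We may thus assume $M=O(N)$. Then $\Delta\lambda\to\Delta Q$ and (23) hold, so only the position of the spectrum remains to be fixed:

- In case (a), $W=O(N)$ gives $\lambda\to Q$ in $L^2$.
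- In case (b), it gives $\lambda_1\to0$, and convexity gives $\lambda(v)-\lambda_1\le Cv$ for $v\le1/2$.
- In case (c), it gives $\lambda_N\to0$, and (26) gives $s_n=O(1/N)$.

This proves (i).

For (ii), fix a continuous function $f$ with compact support in $[0,\infty)^l$, and a tolerance. Under the product measure in (28), the variables $\theta_kd_k$ are independent exponentials of mean $1$. Split the windows of $l$ consecutive variables into $l$ families of disjoint windows. By Hoeffding's inequality, the empirical average of $f$ misses its mean by more than the tolerance with probability at most $Ce^{-cN}$, where $c$ does not depend on $\varepsilon$.

By (28) and the lower bound, the conditional probability of the same event is larger by a factor of at most $e^{C\varepsilon N+o(N)}$. It therefore tends to zero when $\varepsilon$ is small.

Finally, $d_{k+1}=s_k(r_k-1)$. Let $\mathcal K\subset(0,1)\setminus\{m\}$ be a finite union of closed intervals, and take $\chi=1$ on $\mathcal K\cap(m,1)$. Equations (23) and (27) give

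$$\xi_k=\theta_{k+1}d_{k+1}\,\big[1+O_{\mathcal K}(\varepsilon)+o(1)\big],\qquad k/N\in\mathcal K.$$

Choosing first $\mathcal K$ of nearly full length and then $\varepsilon$ small proves (ii). ∎

## IV. APPLICATION TO THE CLASSICAL ENSEMBLES

With $g=\beta/2$, the Selberg normalizations recalled in [3] become, in the scaling (2),

$$Z_N^{\rm H}=\frac{(2\pi)^{N/2}}{N!\,(\beta N)^{[N+gN(N-1)]/2}}\prod_{j=1}^N\frac{\Gamma(1+gj)}{\Gamma(1+g)},$$

$$Z_N^{\rm L}=\frac1{N!\,(\beta N)^{N+gN(N-1)}}\prod_{j=1}^N\frac{\Gamma(1+gj-g)\,\Gamma(1+gj)}{\Gamma(1+g)}.$$

Stirling's formula gives

$$\sum_{j\le N}\ln\Gamma(1+gj)=\frac g2(N^2+N)\ln\frac{gN}e-\frac g4N^2+\frac N2\ln\frac{2\pi gN}e+O(\ln N).$$

In both ensembles, therefore,

$$\ln Z_N=-\beta N^2\mathcal E_0+\frac{\beta N}2\big[\ln(2\pi N)-\mathcal S_0\big]-N\ln N+N\big[\mathcal S_0+1-\ln A_\beta\big]+O(\ln N).\tag{30}$$

The constants are $\mathcal E_0=\frac38+\frac14\ln2$ and $\mathcal S_0=\ln(\pi\sqrt2)-\frac12$ for Hermite, and $\mathcal E_0=\frac34+\frac12\ln2$ and $\mathcal S_0=\ln\pi-1$ for Laguerre. Subtracting (30) from (12) yields

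$$\ln\mathbb P[\mathcal C]=-\beta(\mathcal E-\mathcal E_0)N^2-(1+m)N\ln N+BN+o(N),\tag{31}$$

$$B=\ln A_\beta-m\ln(e\beta)-\mathcal S_0+\frac\beta2(\mathcal S_0-\mathcal S-2w)+\int_m^1\ln Q''-\int_0^m\ln\Lambda.\tag{32}$$

It remains to find the admissible profiles.

### A. The $\beta$-Hermite ensemble

Reflection of the spectrum exchanges the two events in (5), so we treat $\mathcal C$. The left side of (4) minus the right side is $\frac2{15}T^6+O(T^8)$ near zero and is negative for large $T$. Let $T$ be any positive root, and set

$$\delta=\sqrt{2\tau},\qquad y_\pm=\delta(\cosh T\pm1),\qquad h=\frac{1-\tau}{\delta\sinh T},\qquad x_0=hT-\delta\cosh T.$$

In the variable $y=x-x_0$, we claim that the limiting density is

$$\varrho(y)=\begin{cases}h,&0\le y\le y_-,\\[4pt] \dfrac1\pi\sqrt{(y-y_-)(y_+-y)}+\dfrac{2h}\pi\arctan\sqrt{\dfrac{y_-(y_+-y)}{y_+(y-y_-)}},&y_-<y\le y_+,\end{cases}\tag{33}$$

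and zero elsewhere. Its flat part has mass $hy_-=m$, as in (6). Flat parts also occur in equilibrium problems with a prescribed upper bound on the density [15]. Here the height is selected by the problem itself.

*The effective potential.* Let $R(y)=y^2-\delta y\cosh T+1-\tau$. On $(y_-,y_+)$, differentiation gives

$$\pi\varrho'(y)=-\frac{R(y)}{y\sqrt{(y-y_-)(y_+-y)}}.$$

The transform $F(z)=\int\varrho(y)\,dy/(z-y)$ satisfies $F'(z)=h/z+\int_{y_-}^{y_+}\varrho'(y)\,dy/(z-y)$. Consequently

$$1-F'(z)=\frac{R(z)}{z\sqrt{(z-y_-)(z-y_+)}},\tag{34}$$

where the square root is asymptotic to $z$. Indeed, the two sides have the same jump, the same pole at zero and the same limit at infinity, and at most inverse square-root singularities at $y_\pm$. The coefficient of $z^{-2}$ in (34) shows that $\int\varrho=1-\tau+\delta^2/2=1$. Let $Q$ be the profile of this density in the variable $x$.

Define

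$$\Phi(y)=\tfrac12(x_0+y)^2-\int\ln|y-y'|\,\varrho(y')\,dy'.$$

Its derivative is continuous for $y>0$, and by (34) it is constant on $[y_-,y_+]$. We integrate (34) beyond $y_+$, using $\int_0^\infty d\theta/(\cosh T+\cosh\theta)=T/\sinh T$. As $y\to\infty$ this gives

$$\Phi'(y)-\Phi'(y_+)=y-\delta\cosh T+hT+o(1).$$

Since also $\Phi'(y)=y+x_0+o(1)$, the constant value of $\Phi'$ is zero.

By antisymmetry of the Hilbert transform, (11) reads $p(t)=\int_{Q(t)-x_0}^{y_+}\Phi'\varrho$. Thus $p=0$ on $[m,1]$, and $p(hy)=h[\Phi(y_-)-\Phi(y)]$ for $0<y<y_-$. This function is absolutely continuous, because $\Phi'$ has only a logarithmic singularity at zero. Using (34) once more, we find

$$\Lambda(hy)=\frac{h^2}2\int_y^{y_-}\frac{(z-y)^2R(z)\,dz}{z\sqrt{(y_--z)(y_+-z)}}.\tag{35}$$

*Admissibility.* The substitution $z=\delta(\cosh T-\cosh\theta)$ turns $dz/\sqrt{(y_--z)(y_+-z)}$ on $(0,y_-)$ into $d\theta$ on $(0,T)$. Elementary integration gives

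$$\int_0^TR\,d\theta=0,\qquad \int_0^TR\cosh\theta\,d\theta=\sinh T-\tau\left(\tfrac13\sinh^3T+T\cosh T\right)=0.\tag{36}$$

The first equality follows from the definition of $\tau$, and the last is exactly (4).

By (35), these identities say that $p(0)=\Lambda(0)=0$. Since $\varrho$ is bounded, the double integral in (11) vanishes as $t\to0$, so $p_0=p(0)=0$. We are therefore in case (a), with $w=0$.

Equation (36) also says that the monic quadratic $R$ is orthogonal to all affine functions for a positive weight on $(0,y_-)$. Both of its zeros thus lie in that interval. It follows that $R>0$ on $[y_-,y_+]$, and that $Q''=-\varrho'/\varrho^3>0$ on $(m,1)$. The square-root behavior of (33) at $y_\pm$ gives the rest of (P1), with $\mu=0$ and $\nu=1/3$.

To see that $\Lambda>0$ on $(0,m)$, note that $\Lambda$ and $\Lambda'$ vanish at $0$, while $\Lambda$, $\Lambda'$ and $\Lambda''$ vanish at $m$. By Rolle's theorem, an interior zero of $\Lambda$ would produce three interior zeros of $\Lambda'''$. This is impossible, since those zeros correspond to zeros of $R$. Finally, (35) gives $\Lambda\asymp(m-t)^{5/2}$ near $m$ and $\Lambda\asymp t^2\ln(1/t)$ near zero. Hence (P2) holds, and $Q$ is admissible.

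Part (i) of the theorem now identifies (33) as the limiting density. That limit is unique and $y_-/y_+=\tanh^2(T/2)$, so (4) has only one positive root.

*The energy.* Equation (17) gives $\int V(Q)=1/4$, and $\Lambda(0)=0$ gives $\int\Phi\varrho=\Phi(y_+)$. Therefore $\mathcal E=\frac18+\frac12\Phi(y_+)$. For $y>y_+$ we have

$$\Phi(y_+)=\Phi(y)-y\Phi'(y)+\int_{y_+}^y\frac{R(z)\,dz}{\sqrt{(z-y_-)(z-y_+)}}.$$

With $y=\delta(\cosh T+\cosh\theta)$, the integral equals $\delta^2\sinh\theta\,(\frac12\cosh\theta+\cosh T)+\theta$. Letting $y\to\infty$, we obtain

$$\begin{aligned}\Phi(y_+)&=1+\frac{x_0^2-\delta^2\cosh^2T}2-\frac{\delta^2}4+\ln\frac2\delta\\&=1-\frac\tau2+\frac12\ln\frac2\tau-\frac{(1-\tau)(3+\tau)\,T\coth T}4.\end{aligned}$$

Hence $\mathcal E-\mathcal E_0=a$, which proves (5). The constant $B^{\rm H}$ is (32) with $w=0$, with $\Lambda$ from (35), and with

$$\mathcal S=-\int\varrho\ln\varrho,\qquad \int_m^1\ln Q''=\int_{y_-}^{y_+}\varrho\,\ln(-\varrho'/\varrho^3).$$

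Because $a$ is so small, the lower-order terms matter in practice. For $\beta=2$, the second term of (5) exceeds the first in size up to $N\approx3000$.

### B. The $\beta$-Laguerre ensemble

*Increasing spacings.* The Marčenko–Pastur density is already decreasing. Its profile satisfies

$$\varrho_{\rm MP}(x)=\frac1\pi\sqrt{\frac{2-x}x},\qquad \frac{Q''}{Q'}=\frac\pi{x^{1/2}(2-x)^{3/2}},\qquad x=Q(u)\in(0,2).\tag{37}$$

The Stieltjes transform $1-\sqrt{(z-2)/z}$ has real part $1=V'$ on the support, so $p=0$ on $(0,1)$. This profile is admissible in case (b), with $p_0=1$, $m=w=0$, $\mu=1$ and $\nu=1/3$.

The variable $x/2$ has the beta law with parameters $(\frac12,\frac32)$, so

$$\langle\ln x\rangle=-1-\ln2,\qquad \langle\ln(2-x)\rangle=1-\ln2.$$

The effective potential is constant on the support, and its value at zero is $-\langle\ln x\rangle$. It follows that $\mathcal E=\frac12\langle x\rangle-\frac12\langle\ln x\rangle=\mathcal E_0$. The same two averages give $\mathcal S=\mathcal S_0$ and

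$$B=\ln A_\beta+\int_0^1\ln\frac{Q''}{Q'}=\ln\frac{4\pi A_\beta}e.$$

This proves (7). For $\beta=2$ we have $A_2=e$, and the limit is $4\pi$.

Here the conditioning leaves the global density unchanged. By part (ii) of the theorem, the values $N(r_k-1)$ near the point $x$ are exponentially distributed with mean $\pi x^{-1/2}(2-x)^{-3/2}$, whatever the value of $\beta$.

*Decreasing spacings.* Reflection turns this event into $\mathcal C$ for $J=(-\infty,0]$ and $V(x)=-x$. Take $Q(u)=u-1$. Then $p_0=-1$ and $p(t)=t+t\ln t+(1-t)\ln(1-t)$, so

$$\Lambda(t)=\tfrac12\big[t(1-t)-t^2\ln t+(1-t)^2\ln(1-t)\big].\tag{38}$$

Since $(1-t)\ln(1-t)\ge-t$, we have $\Lambda\ge\frac12t^2(1-t)$. The profile is admissible in case (c), with $m=1$, $p(1)=1$, $w=-\frac12$, $\mathcal S=0$ and $\mathcal E=\frac54$. Equation (31) now gives (8), with

$$B^{\rm L}=\ln\frac{A_\beta}\beta+\left(\frac\beta2-1\right)\ln\pi-\int_0^1\ln\Lambda.$$

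In the original variable, the conditioned density is uniform on $[0,1]$.

## V. THE SMALLEST LAGUERRE RATIO ABOVE THE THRESHOLD

The function $Q''/Q'$ in (37) attains its minimum $\kappa_c=4\pi/3^{3/2}$ at $x=1/2$. Put $b=e^{\kappa/n}$ with $\kappa\ge0$, so that $\{r_{\min}>b\}\subset\mathcal C$. We show that for $0\le\kappa\le\kappa_c$,

$$\lim_{N\to\infty}N\,\mathbb P[r_{\min}>b]^{1/N}=A_\beta\exp\int_0^2\varrho_{\rm MP}(x)\ln\left(\frac\pi{x^{1/2}(2-x)^{3/2}}-\kappa\right)dx.\tag{39}$$

Let $D=Q''-\kappa Q'$. It is positive except at one point at most, and $\ln D$ is integrable. The variables $d_k'=s_k-bs_{k-1}$ have unit Jacobian, and on our event $0<d_k'\le d_k$.

*Upper bound.* Under (23), the measures with mass $Nd_k'$ at $t_k$ tend vaguely to $D\,dt$. The proof of (25) therefore applies with $d_k'$ and $D$ in place of $d_k$ and $Q''$. Inequality (21) also remains true with $d_k'$. We take $\vartheta=\chi/(\beta D)$, with $\chi$ vanishing near a possible zero of $D$. This gives the upper bound in (12) with $D$ in place of $Q''$.

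*Lower bound.* In Section III D we now have $k_0=1$. Take $s_k=\sigma_k+b^{k-1}\omega_1$, and replace the block condition by

$$b^{-i}q_i<b^{-i-1}\sigma_{i+1}<\dots<b^{-j}\sigma_j<b^{-j}q_j.$$

These configurations have $r_{\min}>b$. They still satisfy the old block condition, and $b^{k-1}\omega_1=O(N^{-3})$, so the energy estimates are unchanged. A full block now has volume at least $(\ell^\ell/\ell!)\prod_k(q_k-bq_{k-1})$. Moreover,

$$q_k-bq_{k-1}=\int_{t_k}^{t_{k+1}}du\int_{u-1/n}^ue^{\kappa(u-v)}D(v)\,dv,$$

which is at least $n^{-2}$ times the triangular average of $D$. Jensen's inequality gives the matching lower bound, and (39) follows from (30).

*Beyond the transition.* Let $\kappa>\kappa_c$, and suppose that a sequence of configurations with $r_{\min}>b$ had $G=o(N^2)$. Equation (23) would give $Q'(t')\ge e^{\kappa(t'-t)}Q'(t)$ for all $t<t'$, and hence $Q''/Q'\ge\kappa$ everywhere. This is a contradiction. Thus $G\ge cN^2$ on the whole event for large $N$, and (29) gives $\mathbb P[r_{\min}>b]\le e^{-c'N^2}$.

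## VI. CONCLUSIONS

We have evaluated the distribution of the extreme spacing ratios at the threshold $1$, up to a factor $e^{o(N)}$, for the Hermite ensemble and the Laguerre ensemble with exponential weight, at every fixed $\beta>0$. The terms of (31) have distinct origins. The $N^2$ term is the cost of making the density monotone. The $N\ln N$ term measures the freezing of the ratios: each level loses one factor of $N$, and each level in the flat part loses a second. The linear term contains the free energy difference between the log-gas and a lattice, together with the volume left to the second differences.

Several questions remain open. We have not identified the $o(N)$ correction. The general formula assumes an admissible profile, and potentials that produce several flat parts are not covered. It would also be natural to treat Wishart matrices of arbitrary aspect ratio, and to ask for the probability of any prescribed ranking of the spacings.
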